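# Ginibre Statistics from Free Fermions in Fine-Tuned Boundary Driven Spin-Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akemann, Kieburg, Mielke and Prosen proposed the spacing distribution of complex Liouvillian eigenvalues as a signature of integrability or chaos in boundary driven spin-chains. We prove that it cannot be made into a criterion valid for all such chains, even if it is replaced by the entire local point process. Our examples are free-fermion XX chains whose site-dependent parameters are finely tuned, yet converge uniformly to those of the homogeneous chain. In magnetisation sectors of limiting filling $p\in(0,1)$, $p\ne1/2$, all but an arbitrarily small fraction of the many-body spectrum can be made to consist of isolated, rescaled copies of any given finite set and of its mirror image. After unfolding with the local density, a simple stationary point process of intensity one is attainable in these sectors if and only if it is mirror symmetric. This includes the full Ginibre process. At half filling we attain every spacing distribution on $(0,\infty)$ with first moment normalised to one.

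### Introduction.

Integrability of a quantum system is often judged from its level spacings. For Hamiltonians this practice rests on the conjectures of Berry and Tabor [1] and of Bohigas, Giannoni and Schmit [2]. Grobe, Haake and Sommers (GHS) [3] gave a dissipative version, in which regular motion leads to Poisson statistics in the complex plane and chaotic motion to Ginibre statistics.

Akemann, Kieburg, Mielke and Prosen [4] applied this test to boundary driven XXZ chains. These have no classical limit, so chaos is taken to mean non-integrability. In a fixed magnetisation sector they found Poisson spacings for an integrable chain and Ginibre spacings for non-integrable ones. They described intermediate data by a two-dimensional Coulomb gas at a fitted inverse temperature $\beta$. Further local observables, such as the complex spacing ratio [5], are now used for the same purpose.

Exceptions are known for closed systems. Classically integrable Hamiltonians can have prescribed or random matrix spectra [6,7], and a family of commuting matrices can have any statistics at one value of its parameter [8]. Pozsgay recently found Wigner–Dyson correlations in selected sectors of a homogeneous integrable chain [9]. Among open systems, the Dicke model shows Ginibre repulsion without a chaotic attractor [10], and there are lattice models in which such repulsion appears while the dynamics hardly changes [11]. For a single particle on a chain with one absorbing end, the whole spectrum can be prescribed [12].

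The last result does not extend directly to many particles. A nearest neighbour chain of $N$ spins has $O(N)$ parameters, whereas the sectors of interest contain exponentially many eigenvalues. To our knowledge, Ginibre statistics has not been proved for such a sector of any nearest neighbour spin-$1/2$ Liouvillian.

We obtain three results for finely tuned, almost homogeneous XX chains. First, away from half filling their spectra can reproduce any finite pattern exactly, up to scale and reflection. Second, we determine which stationary local statistics occur there after local unfolding. A mirror symmetry is the only restriction. Third, at half filling we can still prescribe the spacing distribution. Complete proofs are in the Supplementary Material.

### Boundary Driven XX Spin-Chains.

For $N\ge2$ let
$$H=\sum_{l=1}^{N-1}J_l(\sigma_l^+\sigma_{l+1}^-+\sigma_l^-\sigma_{l+1}^+)+\sum_{l=1}^N h_l\frac{1-\sigma^z_l}2 ,\tag{1}$$
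where $J_l>0$, $h_l\in\mathbb R$ and $\sigma^\pm=(\sigma^x\pm i\sigma^y)/2$. The Liouville operator is
$$L\rho=-i[H,\rho]+\sum_j\big(2L_j\rho L_j^\dagger-\{L_j^\dagger L_j,\rho\}\big).\tag{2}$$
Its four jump operators are $\sqrt{\gamma_{\rm L}^\pm}\,\sigma_1^\pm$ and $\sqrt{\gamma_{\rm R}^\pm}\,\sigma_N^\pm$, with positive rates. Up to normalisation, this is the nearest neighbour model of [4] at zero anisotropy and dephasing, with site-dependent couplings and fields.

We fix a reference chain with $J_l=1$, $h_l=0$ and arbitrary rates. For $0<\varepsilon<1$, an *$\varepsilon$-chain* is one in which every coupling, field and rate differs from its reference value by less than $\varepsilon$.

Let $x,y\in\{0,1\}^N$ record down spins, and let $|x|$ be their number. As in [4], sector $M$ is spanned by the operators $|x\rangle\langle y|$ with $N+|x|-|y|=M$. It is invariant under $L$ and has dimension $\binom{2N}{M}$. We call $M/2N$ its *filling* and denote its spectrum, counted with multiplicity, by $\Sigma$. The data in [4] have filling $0.35$.

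For $a={\rm L},{\rm R}$ put $\kappa_a=\gamma_a^++\gamma_a^-$ and $\mu_a=(\gamma_a^+-\gamma_a^-)/\kappa_a$. Let $\mathsf H$ be the $N\times N$ Jacobi matrix with diagonal $h_l$ and off-diagonal $J_l$, and let $\mathsf E_{ll}$ be a diagonal matrix unit. Define
$$D(z)=\det(z-\mathsf H+i\kappa_{\rm L}\mathsf E_{11}+i\kappa_{\rm R}\mathsf E_{NN}),\qquad c=4\kappa_{\rm L}\kappa_{\rm R}\prod_lJ_l^2,$$
$$\chi=D\bar D-(1-\theta)c,\qquad \theta=\begin{cases}1,&N-M\text{ even},\\ \mu_{\rm L}\mu_{\rm R},&N-M\text{ odd}.\end{cases}\tag{3}$$
A bar on a polynomial conjugates its coefficients. All these chains are solvable by free fermions, cf. [13]. We need the solution in the following form.

**Proposition 1.** *Let $z_1,\dots,z_{2N}$ be the zeros of $\chi$. Then $\Sigma$ consists of the numbers*
$$\lambda_A=-i\sum_{j\in A}z_j+i\sum_lh_l-\kappa_{\rm L}-\kappa_{\rm R},\qquad A\subset\{1,\dots,2N\},\quad |A|=M.\tag{4}$$

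We call the $z_j$ one-particle energies. Since $\chi$ is real, $\Sigma$ is symmetric under reflection in a vertical line.

### Comparing Spectra with a Prescribed Pattern.

Let $F\subset\mathbb C$ be finite, with $|F|\geq2$. An *$\varepsilon$-island of shape $F$* is a set $\Gamma\subset\Sigma$ of simple eigenvalues such that
$$\Gamma=a+rF\ \text{ for some }a\in\mathbb C,\ r>0,\qquad \operatorname{dist}(\Gamma,\Sigma\setminus\Gamma)>\varepsilon^{-1}\operatorname{diam}\Gamma .$$

**Theorem 1.** *Suppose $M/2N\to p\in(0,1)$ with $p\ne1/2$. Fix $F$ and $\varepsilon$. For all sufficiently large $N$ there is an $\varepsilon$-chain for which a fraction at least $1-\varepsilon$ of $\Sigma$ lies in $\varepsilon$-islands of shape $F$ or $-\bar F$.*

For example, $F$ may be the set of eigenvalues of the chaotic chain (d) in [4]. Almost the entire spectrum of a long integrable chain then consists of exact copies of this chaotic spectrum. The scale $r$ varies between islands.

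The condition $p\neq1/2$ cannot be dropped. For $M=N$, complementing $A$ in (4) shows that $\Sigma$ is also centrally symmetric. If the conclusion held with $\varepsilon<1/2$, some eigenvalue would lie in an island of shape $F$ or $-\bar F$ and also in one of shape $-F$ or $\bar F$. Both islands would consist of that eigenvalue and its $|F|-1$ nearest neighbours, so they would coincide. This is impossible when $F$ is a scalene triangle.

### Unfolding and Local Statistics.

We use the standard unfolding by nearest neighbours, see [14]. Suppose $\Sigma$ is simple, and let $d_n(\lambda)$ be the distance from $\lambda\in\Sigma$ to its $n$th nearest neighbour. The local density, the unfolded spectrum seen from $\lambda$, and the unfolded spacing are
$$\varrho_n=\frac{n}{\pi d_n(\lambda)^2},\qquad \xi_n=\sqrt{\varrho_n}\,(\Sigma-\lambda),\qquad s_n=\sqrt{\varrho_n}\,d_1(\lambda).\tag{5}$$
We choose $\lambda$ uniformly from all of $\Sigma$ and write $\langle\cdot\rangle$ for the average. Point configurations carry the vague topology.

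**Theorem 2.** *Suppose $M/2N\to p\in(0,1)$ with $p\ne1/2$. Let $X$ be a simple stationary point process of intensity one in $\mathbb C$, and let $X^0$ be its Palm version, that is, $X$ seen from a typical point. The following are equivalent.*

1. *The law of $X$ is invariant under $z\mapsto-\bar z$.*
2. *There are $\varepsilon_N\to0$, $n=n_N\to\infty$ and $\varepsilon_N$-chains with simple $\Sigma$ such that $\xi_n\to X^0$ in law.*

*In this case one can also arrange that $s_n$ converges, in law and in first moment, to the nearest neighbour distance of the origin in $X^0$.*

Taking the Ginibre process for $X$ gives the GHS spacing distribution, with its cubic repulsion. It also gives the Ginibre laws of all higher spacings and of the complex spacing ratio. The theorem applies equally to any simple, stationary, mirror symmetric bulk limit of a Coulomb gas, whatever the value of $\beta$.

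In the largest sectors we obtain the spacing distribution alone.

**Theorem 3.** *Suppose $M/2N\to1/2$, and let $\nu$ be a probability measure on $(0,\infty)$ with mean one. There are $\varepsilon_N\to0$, $n=n_N\to\infty$ and $\varepsilon_N$-chains with simple $\Sigma$ such that $s_n/\langle s_n\rangle\to\nu$ in law. For suitable constants $\ell_N>0$, the raw spacings $d_1/\ell_N$ converge in law to $\nu$ as well.*

### Outline of the Construction.

Weak fields can merge any fixed number of one-particle energies. The merged energies can then be split in any way we like, on a scale so small that the other modes only translate the resulting pattern.

We group the merged modes into blocks. At fine resolution each block acts as a two-level system whose states differ by $m$ particles. For $p\ne1/2$ one of the two states is exponentially rare in $m$. A single rare excitation shared among $|F|$ blocks then behaves like one particle with $|F|$ freely chosen energies. Repeating this arrangement on many separated scales ensures that a typical many-body state contains an excitation. The excitation on the finest scale determines the neighbours of the eigenvalue.

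### Conclusions.

No condition on the limiting locally unfolded spectrum that is satisfied by the Ginibre process can certify non-integrability. This remains so for nearest neighbour spin-$1/2$ chains with resolved magnetisation, exponentially large sectors and vanishing inhomogeneity. A rigorous form of the signature in [4] therefore needs a further hypothesis, such as genericity, exact homogeneity or regularity of the spectral density.

Our examples do not contradict the numerical findings of [4]. They are finely tuned, and we give no rate of convergence. In Theorems 1 and 2 the islands have very different densities, so local unfolding is essential. We make no claim for the single global smoothing width used in [4]. It remains open whether free fermions can produce the full Ginibre process at $M=N$, or with a macroscopically smooth density.

---

# Supplementary Material

## A. One-Particle Energies

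### A.1 Proof of Proposition 1

Represent $|x\rangle\langle y|$ on the sites $N',\dots,1',1,\dots,N$ by occupations $n_l=x_l$ and $n_{l'}=1-y_l$. Sector $M$ then has $M$ hard-core particles.

The operator $[H,\cdot]$ has hopping amplitudes $J_l$ on the unprimed sites and $-J_l$ on the primed sites. It has potential $h_l$ on both, and the constant term $-\sum_lh_l$. The dissipator at end $a$ is $-\kappa_a$ plus a one-body operator on the sites $(1,1')$ or $(N,N')$, with matrix
$$B_a=\begin{pmatrix}\gamma_a^--\gamma_a^+&2\gamma_a^-\\2\gamma_a^+&\gamma_a^+-\gamma_a^-\end{pmatrix}.$$

Thus $iL$ describes hopping on a ring. The Jordan–Wigner transformation multiplies the closing bond $(N,N')$ by $(-1)^{M-1}$. Multiplying mode $l'$ by $(-1)^{l-1}$ turns $-J_l$ into $J_l$ and gives that bond a further factor $(-1)^{N-1}$. For even $N-M$ the one-particle matrix is therefore
$$\mathbf 1\otimes\mathsf H+iB_{\rm L}\otimes\mathsf E_{11}+iB_{\rm R}\otimes\mathsf E_{NN}.$$
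Both $B_a$ are traceless and have the eigenvector $(1,-1)^T$, with eigenvalue $-\kappa_a$. They are simultaneously triangularisable, so the characteristic polynomial is $D\bar D$.

For odd $N-M$ both hopping amplitudes on the closing bond change sign. In the permutation expansion of the characteristic polynomial, this affects only the two cycles around the whole ring. In the even case these contribute
$$4(\gamma_{\rm L}^-\gamma_{\rm R}^++\gamma_{\rm L}^+\gamma_{\rm R}^-)\prod_lJ_l^2=\tfrac12(1-\mu_{\rm L}\mu_{\rm R})c.$$
Reversing their sign gives (3). Triangularising the one-particle matrix and passing to $M$ fermions gives (4). ∎

### A.2 Moving the energies

The next argument adapts Darlington's synthesis of a ladder network with two resistive ends [15].

**Lemma 1.** *Fix a chain and a sector with $\theta\ne0$. If real monic polynomials $\hat\chi$ of degree $2N$ tend to $\chi$, then they are eventually the polynomials (3) of chains that tend to the given one and have the same $\mu_{\rm L},\mu_{\rm R}$.*

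*Proof.* Define
$$P_{N+1}=1,\qquad P_N=z-h_N+i\kappa_{\rm R},\qquad P_l=(z-h_l)P_{l+1}-J_l^2P_{l+2}.\tag{6}$$
Then $D=P_1+i\kappa_{\rm L}P_2$. Put $E=P_1-i\kappa_{\rm L}P_2$. On the real axis, (6) gives $\operatorname{Im}(P_1\bar P_2)=\kappa_{\rm R}\prod_lJ_l^2$. Hence
$$D\bar D-E\bar E=c,\qquad \chi=E\bar E+\theta c.\tag{7}$$

Define $\hat c$ by $\theta\hat c=\min(\theta c,\min_{\mathbb R}\hat\chi)$. Since $\min_{\mathbb R}\hat\chi\to\min_{\mathbb R}\chi\ge\theta c$, we have $\hat c\to c>0$. The polynomials $\hat\chi-\theta\hat c$ and $\hat\chi+(1-\theta)\hat c$ are eventually nonnegative on $\mathbb R$. They therefore factor as $\hat E\bar{\hat E}$ and $\hat D\bar{\hat D}$, with monic factors. By continuity of zeros, we can choose one zero from each conjugate pair so that $\hat E\to E$ and $\hat D\to D$.

In $\hat D\bar{\hat D}-\hat E\bar{\hat E}=\hat c$ the coefficient of $z^{2N-1}$ vanishes. So the coefficient of $z^{N-1}$ in $\hat D-\hat E$ is purely imaginary, and we can write
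$$\hat D+\hat E=2\hat P_1,\qquad \hat D-\hat E=2i\hat\kappa_{\rm L}\hat P_2 .$$
Here $\hat\kappa_{\rm L}\to\kappa_{\rm L}$ is real, $\hat P_1$ and $\hat P_2$ are monic, and $\operatorname{Im}(\hat P_1\bar{\hat P}_2)$ is constant on $\mathbb R$.

Euclidean division now produces a recursion (6) with complex coefficients $\hat h_l\to h_l$ and $\hat J_l^2\to J_l^2$, for $l<N$. On the real axis,
$$\operatorname{Im}(\hat P_l\bar{\hat P}_{l+1})=-(\operatorname{Im}\hat h_l)|\hat P_{l+1}|^2-\operatorname{Im}(\hat J_l^2\hat P_{l+2}\bar{\hat P}_{l+1}).$$
Suppose the left side is constant. The coefficients of degrees $2(N-l)$ and $2(N-l)-1$ show that $\hat h_l$ and $\hat J_l^2$ are real. Then $\operatorname{Im}(\hat P_{l+1}\bar{\hat P}_{l+2})$ is constant too. By induction all the coefficients are real.

Finally, $\hat P_N$ determines $\hat h_N$ and $\hat\kappa_{\rm R}$. Multiply both rates at end $a$ by $\hat\kappa_a/\kappa_a$. The resulting chain has the polynomials $\hat D$ and $\hat E$, and hence $\hat\chi$ by (7). ∎

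### A.3 Merging energies by weak fields

We use the following theorem of Arlinskiĭ and Tsekanovskiĭ [12]. Every monic polynomial of degree $k$ with all zeros in the open lower half-plane has a unique representation $\det(x-\mathsf J+i\kappa\mathsf E_{11})$, where $\kappa>0$ and $\mathsf J$ is a real $k\times k$ Jacobi matrix with positive off-diagonal entries. These parameters are obtained by Euclidean division of the real and imaginary parts, so they depend continuously on the polynomial.

**Lemma 2.** *Fix positive rates, $k\ge1$ and $\varepsilon>0$. For all large $N$ and either value of $\theta$ in (3), there is a chain with these rates, $J_l=1$ and $|h_l|<\varepsilon$ for which $\chi$ has a non-real zero of multiplicity at least $k$.*

*Proof.* For $J_l=1$,
$$D(z)=(1,i\kappa_{\rm R})\,T_{h_N}(z)\cdots T_{h_1}(z)\binom1{-i\kappa_{\rm L}},\qquad T_h(z)=\begin{pmatrix}z-h&-1\\1&0\end{pmatrix}.$$
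Introduce the matrices
$$U(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad \Omega(a)=U(-a)U(1/a)^TU(-a)=\begin{pmatrix}0&-a\\1/a&0\end{pmatrix}.$$

*Target polynomials.* Let $Q_u(x)=(x+i)^k+\sum_{j=0}^{k-1}u_j(x+i)^j$. Restrict $u$ to a closed ball $\mathcal B\subset\mathbb C^k$ about $0$, so small that all zeros remain in the open lower half-plane. Let $a_l$, $b_l$ and $\kappa$ be the off-diagonal entries, diagonal entries and rate that the quoted theorem assigns to $Q_u$. Put $a_0=(\kappa/\kappa_{\rm L})^{1/2}$. The three-term recursion for the determinant reads
$$Q_u(x)=C(u)\,(1,0)\,U(x)G_k\cdots U(x)G_1\binom1{-i\kappa_{\rm L}},\tag{8}$$
where $G_l=U(-b_l)\Omega(a_{l-1})$ and $C(u)=a_0\cdots a_{k-1}$.

*Constant factors.* We have $T_h(0)T_0(0)=-U(-h)$ and $T_0(0)T_h(0)=-U(h)^T$. Every shear $U(a)$ or $U(a)^T$ is a power of a small shear. Consider a fixed product of shears whose arguments are continuous on $\mathcal B$. Up to a fixed sign, it is then the transfer matrix at $z=0$ of a segment of fixed even length, with fields $|h_l(u)|<\varepsilon$ continuous in $u$. The identity can also be realised, up to sign, by a segment of odd length, because $T_0(0)\Omega(1)=-\mathbf 1$.

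For $t>0$ let $Z=\operatorname{diag}(t,1/t)=-\Omega(t)\Omega(1)$. From site $1$ onwards, place segments realising
$$Z^{-1}G_1,\quad Z^{-1}G_2Z,\quad\dots,\quad Z^{-1}G_kZ,\quad Z^2 .$$
Separate them by $k$ stretches of $2\ell$ sites without field. For fixed $t$, every large $N$ is reached, with $\ell\to\infty$, by appending a segment of bounded length that realises $\pm\mathbf 1$.

*The limit.* Set $z=x/(\ell t^2)$. As $N\to\infty$, the transfer matrices of the segments tend to their values at $z=0$. Since $-T_0(z)^2=\mathbf 1-z\Omega(1)+O(z^2)$, the stretches satisfy
$$(-1)^\ell\, ZT_0(z)^{2\ell}Z^{-1}\longrightarrow\begin{pmatrix}\cos(x/t^2)&t^2\sin(x/t^2)\\-t^{-2}\sin(x/t^2)&\cos(x/t^2)\end{pmatrix}.$$
As $t\to\infty$ this matrix tends to $U(x)$, and $t^{-1}(1,i\kappa_{\rm R})Z\to(1,0)$.

By (8), $\pm C(u)D(z)/t\to Q_u(x)$ when first $N$ and then $t$ tends to infinity. The convergence is uniform in $u$ and locally uniform in $x$. The constant $c=4\kappa_{\rm L}\kappa_{\rm R}$ stays fixed, so in the same limit
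$$f_u(x):=\frac{C(u)^2\,\chi(x/(\ell t^2))}{t^2\,\bar Q_u(x)}\longrightarrow Q_u(x)\qquad\text{on }|x+i|\le\tfrac12 .$$

Let $\Phi(u)$ be the vector of the first $k$ Taylor coefficients of $f_u$ at $-i$. By Cauchy's formula, $\Phi$ is continuous and tends uniformly to the identity. For one large $t$ and all large $N$, the map $u\mapsto u-\Phi(u)$ therefore sends $\mathcal B$ into itself. Brouwer's fixed point theorem gives $u$ with $\Phi(u)=0$. Then $\chi$ vanishes to order at least $k$ at $-i/(\ell t^2)$. ∎

### A.4 Embedding a finite system

Given offsets $\omega_1,\dots,\omega_k\in\mathbb C$ and $x=(x^+,x^-)\in\{0,1\}^{2k}$, put
$$W(x)=\sum_{v=1}^k(x_v^+\omega_v+x_v^-\bar\omega_v).\tag{9}$$

**Lemma 3.** *Fix the offsets and $\varepsilon$, and suppose $M/2N\to p\in(0,1)$. For all large $N$, and then all sufficiently small $\delta>0$, there is an $\varepsilon$-chain with eigenvalues*
$$\lambda=\mathrm{const}+\Lambda(A',|x^+|,|x^-|)-i\delta W(x).\tag{10}$$
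*Here $A'\subset\{1,\dots,2N-2k\}$ and $|A'|+|x|=M$. The function $\Lambda$ is injective and independent of $\delta$. For a uniformly chosen eigenvalue, the law of $x$ tends to that of independent Bernoulli$(p)$ bits. An arbitrarily small further change of the chain makes $\Sigma$ simple.*

*Proof.* Choose positive rates within $\varepsilon$ of the reference rates, with $\mu_{\rm L}\mu_{\rm R}\ne0$. Lemma 2 gives an $\varepsilon$-chain with
$$\chi=(z-z_0)^k(z-\bar z_0)^k\chi_1,$$
where $\chi_1$ is real. By Lemma 1, all nearby real monic polynomials also belong to $\varepsilon$-chains.

Perturb $z_0$ and the zeros of $\chi_1$ so that the following numbers are linearly independent over $\mathbb Q$: the real zeros of $\chi_1$, the real and imaginary parts of one zero from each of its non-real conjugate pairs, and the real and imaginary parts of $z_0$. A sum of zeros then determines which zeros of $\chi_1$ occur, and how often $z_0$ and $\bar z_0$ occur.

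Now replace the repeated zeros by $z_0+\delta\omega_v$ and their conjugates. Equation (4) becomes (10). The law of $x$ is that of $2k$ coordinates of a uniform $M$-subset of $2N$ objects, which has the stated limit. For the last assertion, apply the same independence argument to all $2N$ zeros. ∎

For small $\delta$, eigenvalues with different values of $\Lambda$ are arbitrarily far apart on the scale $\delta$. It remains to design the finite function $W$.

## B. Sums of Energies

### B.1 Two-level blocks

For a binary word $w$, let $w^c$ be its bitwise complement, and let $q(w)$ be its number of zeros minus its number of ones. Fix a depth $K\ge1$ and a set $\mathcal G$ of nonempty words. We assume that $\mathcal G$ is closed under complement and never contains both $w0$ and $w1$.

A word is *open* if its length is less than $K$ and none of its prefixes, including itself, lies in $\mathcal G$. A word that is not open, but arises by appending one letter to an open word, is *terminal*. A terminal word is *good* if it lies in $\mathcal G$, and *bad* otherwise.

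A *block* has one mode $[w]$ for each pair $\{w,w^c\}$ of open words, including one mode for the empty word. Given occupations $x$ of these modes, start with the empty word and append the bit $x_{[w]}$ as long as the current word $w$ is open. This ends in a terminal word $w(x)$. We call $x$ good if $w(x)$ is good.

Let $\iota x$ be obtained by flipping exactly the bits that were read. No mode is read twice, and reading $\iota x$ visits the same modes. Hence
$$w(\iota x)=w(x)^c,\qquad \iota\iota x=x,\qquad |\iota x|-|x|=q(w(x)).\tag{11}$$
If the occupations are independent Bernoulli$(p)$ bits, so are the letters read.

Call a complex function $\varphi$ on terminal words *odd* if $\varphi(w^c)=-\varphi(w)$. Extend it to open words by $\varphi(w)=\frac12(\varphi(w0)+\varphi(w1))$. The extension is odd, so it vanishes on the empty word, and the mode energies
$$e^\varphi_{[w]}=\tfrac12\big(\varphi(w0)-\varphi(w1)\big)$$
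are well defined. Telescoping along the word read gives
$$e^\varphi\cdot(\iota x-x)=\varphi(w(x)).\tag{12}$$

The next lemma lets us make $x$ and $\iota x$ degenerate without creating any other degeneracy.

**Lemma 4.** *For any two states $x,y$ of a block there are rational numbers $\psi(w)$, independent of the odd function $\varphi$, such that*
$$e^\varphi\cdot(y-x)=\sum_{w\ \mathrm{terminal},\ w_1=0}\psi(w)\varphi(w).\tag{13}$$
*They vanish on all bad words if and only if either $y=x$, or $x$ is good and $y=\iota x$.*

*Proof.* Put $v=y-x$. On open and terminal words beginning with $0$, define recursively
$$\psi(0)=v_{[\emptyset]},\qquad \psi(w0)=\tfrac12(\psi(w)+v_{[w]}),\qquad\psi(w1)=\tfrac12(\psi(w)-v_{[w]}).$$
Then
$$\psi(w0)\varphi(w0)+\psi(w1)\varphi(w1)-\psi(w)\varphi(w)=v_{[w]}e^\varphi_{[w]}.$$
Summing over the open words beginning with $0$, and using $e^\varphi_{[\emptyset]}=\varphi(0)$, proves (13). The "if" statement follows from (12).

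Conversely, suppose $\psi$ vanishes on bad words. Every open word has a bad descendant, since one can always append a letter that avoids $\mathcal G$. Integrality of $\psi$ passes from a child to its parent, so $\psi$ is an integer on open words. The sibling of a good word is open or bad, and $\psi(w)=\psi(w0)+\psi(w1)$. So $\psi$ is an integer on good words too.

Recall that $v_{[w]}\in\{0,\pm1\}$. At an open word $w$, integrality has the following consequences.

- If $\psi(w)=0$, then $v_{[w]}=0$ and $\psi$ vanishes on both children.
- If $\psi(w)=1$, then $v_{[w]}=\pm1$. In that case $\psi=1$ on the child obtained by appending $x_{[w]}$, and $\psi=0$ on the other child.

Thus $v_{[\emptyset]}=0$ implies $y=x$. If $v_{[\emptyset]}=1$, then $v$ is supported exactly on the modes read from $x$, and $\psi(w(x))=1$. So $y=\iota x$ and $w(x)$ is good. If $v_{[\emptyset]}=-1$, exchange $x$ and $y$. ∎

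### B.2 Proof of Theorem 1

Take $\mathcal G=\{w:|q(w)|=m\}$ with $m\ge2$. Put
$$\tau=\operatorname{sign}(1-2p),\qquad r=\min\Big(\frac p{1-p},\frac{1-p}p\Big)<1 .$$
Call a good state *normal* if $q(w(x))=\tau m$, and *excited* otherwise. By (11), $\iota$ pairs each normal state with an excited state, changing the particle number by $\tau m$.

Under Bernoulli$(p)$ occupations, the excited state has $r^m$ times the probability of its partner. A random walk leaves $(-m,m)$ almost surely. Hence, as $K\to\infty$, the probability of a bad state tends to zero and that of an excited state tends to $\alpha=r^m/(1+r^m)$.

*Typical states.* Let $I=\lceil\alpha^{-3/2}\rceil$. Take one block for each level $j\in\{1,\dots,I\}$ and each $f\in F$. In (9) every block occurs twice, as a *direct* block in $x^+$ and as a *mirror* block in $x^-$. Each level thus has $2|F|$ blocks.

Call $x$ *regular* if all blocks are good, no level has two or more excited blocks, and some block is excited. The probability of being irregular has limit superior, as $K\to\infty$, at most
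$$I(2|F|\alpha)^2+e^{-2|F|I\alpha}.$$
This tends to zero as $m\to\infty$. Fix $m$ and then $K$ so that the probability is below $\varepsilon/2$.

*Offsets.* For each $(j,f)$ choose an odd function $\varphi_{j,f}$ that vanishes on good words. Also choose complex constants $g_j$. We require that the real and imaginary parts of all the $g_j$, and of all the values $\varphi_{j,f}(w)$ on bad words beginning with $0$, be linearly independent over $\mathbb Q$. For a small $\eta>0$, give mode $v$ of block $(j,f)$ the offset
$$\omega_v=e_v^{\varphi_{j,f}}+g_j+\eta^j\frac{if}{\tau m}.\tag{14}$$

Say that $x$ and $y$ are in the same *class* if $W(x)=W(y)$ at $\eta=0$. By (13), this difference is a sum of terms $a\zeta+b\bar\zeta$, where $a,b$ are rational and $\zeta$ runs over the independent numbers just chosen. It vanishes only if every $a$ and $b$ vanishes. By Lemma 4, $x$ and $y$ are therefore in the same class exactly when:

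- in every block their states are equal, or are good partners under $\iota$;
- on every level they have equally many particles in direct blocks, and equally many in mirror blocks.

In particular, $|x^+|$ and $|x^-|$ are constant on a class. For fixed $A'$, a whole class thus lies in one sector and has one value of $\Lambda$.

*Islands.* Let $x$ be regular, and call a level *active* if it contains an excited block. The class of $x$ is obtained by moving the excitation of each active level to any block of the same kind on that level. By (12) and (14), the values of $-iW$ on the class are
$$\mathrm{const}+\sum_{j\ \mathrm{active}}\eta^jf_j .$$
Here $f_j$ ranges freely over $F$ for a direct excitation, and over $-\bar F$ for a mirror excitation.

Let $j_0$ be the largest active level. Varying only $f_{j_0}$ gives a copy of $F$ or $-\bar F$ of diameter $\eta^{j_0}\operatorname{diam}F$. Every other member of the class first differs at some level $j<j_0$. Its distance from the copy is at least $\eta^j(\Delta-O(\eta))$, where $\Delta$ is the smallest distance in $F$. Members of other classes stay at a distance bounded below as $\eta\to0$.

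There are finitely many states $x$. So for one small $\eta$, all these distances exceed $2/\varepsilon$ times the diameter of the copy. Apply Lemma 3 with $N$ large and then $\delta$ small. Every eigenvalue with regular $x$ lies in an $\varepsilon$-island, and these eigenvalues form a fraction at least $1-\varepsilon$ of $\Sigma$. ∎

## C. Unfolded Statistics

We use two elementary properties of (5). First,
$$s_n\le\sqrt{n/\pi}.\tag{15}$$
Second, at a simple eigenvalue, $d_1$, $s_n$ and $\xi_n$ depend continuously on $\Sigma$. Hence the final perturbation in Lemma 3, which makes all of $\Sigma$ simple, preserves the estimates below up to an arbitrarily small error.

### C.1 Proof of Theorem 2

The symmetry of $\Sigma$ makes the law of $\xi_n$ invariant under $z\mapsto-\bar z$. The same holds for its limit. A stationary process is determined by its intensity and Palm law [16], so statement 2 implies statement 1.

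For the converse we first use the standard approximation of $X$ by periodic sets. Fill a $B\times B$ array of squares of side $R$ with independent copies of $X\cap[0,R)^2$. Repeat the array periodically, and call the resulting set $Y$.

Let $\phi$ be a bounded continuous function of a configuration that depends only on the disc of radius $b$ about the origin. A point further than $b$ from the boundary of its square sees only its own copy of $X$. Let $B\to\infty$. By the law of large numbers and the definition of $X^0$, the average of $\phi(Y-y)$ over the points $y$ of one period is eventually within $O(b\|\phi\|_\infty/R)$ of $\mathbb E\phi(X^0)$. The density of $Y$ tends to one.

Countably many such functions determine convergence in law. After rescaling, we therefore obtain periodic sets $Y$ of density exactly one which, seen from a uniform point of a period, converge in law to $X^0$. By statement 1 their mirror images do so too.

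Fix one such $Y$. The discs of radius $d_1(y)/2$ about its points are disjoint, so the average of $d_1^2$ is at most $4/\pi$. Also $\varrho_n\to1$ uniformly on $Y$. Choose $n$ so large that $\varrho_n\le2$ and $\varrho_n$ is as close to one as desired.

Let $F$ be the part of $Y$ in a large square. For all but an arbitrarily small fraction of its points, the neighbours within distance $d_n$ are the same in $F$ as in $Y$. Apply Theorem 1 with a small $\varepsilon$. Outside a fraction $1/n$ of $\Sigma$, the restriction of $\xi_n$ to the disc of radius $\sqrt{n/\pi}$ then agrees with that at the corresponding point of $Y$ or $-\bar Y$. Every point of $F$ occurs once in each island, so these corresponding points are as close to uniform on a period as we wish.

A diagonal choice of $Y$, $n$, $F$ and $\varepsilon$ as $N\to\infty$ gives $\xi_n\to X^0$ in law. The nearest neighbour distance is continuous, so $s_n$ converges in law. Finally, (15) gives
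$$\langle s_n^2\rangle\le\frac8\pi+\frac1n\cdot\frac n\pi+o(1).$$
The spacings are thus uniformly integrable, and their first moments converge. ∎

### C.2 Proof of Theorem 3

By approximation and a diagonal argument, we may assume that $\nu$ has compact support in $(0,b/2]$ for some $b>0$. Define a probability measure $\nu_1$ by
$$\nu_1((s,\infty))=\nu((s,\infty))^{1/2}.$$
The minimum of two independent samples from $\nu_1$ has law $\nu$.

Use blocks for which $\mathcal G$ consists of the words of length at least $K_0\geq1$ with $q(w)=0$. At $p=1/2$ the walk $q$ is recurrent, so the probability of a bad state tends to zero as $K\to\infty$. Each good word has probability at most $2^{-K_0}$.

Take $I+1$ blocks, with real odd functions $\varphi_0,\dots,\varphi_I$ chosen as follows.

- For $j<I$, let $|\varphi_j|=2^jb$ on good words.
- Let $|\varphi_I|$ take values in the support of $\nu_1$ on good words, and let its law given a good state approximate $\nu_1$.

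The approximation is arbitrarily accurate for large $K_0$, uniformly in all large $K$, because the probabilities of the individual words are small.

Give block $j$ the offsets $e^{\varphi'_j}+\eta\zeta e^{\varphi_j}$, where $\zeta=\exp(i\pi/4)$. Here the $\varphi'_j$ vanish on good words and take independent values on bad words, as in B.2. By Lemma 4, if all direct and mirror blocks of $x$ are good, its class consists of all independent applications of $\iota$ to these blocks. These preserve particle numbers, since $q=0$ on good words.

By (12), the values of $W$ on this class form a translate of
$$\eta\big(\zeta S_a+\bar\zeta S_{a'}\big),\qquad S_a=\{0,a\}+b\{0,1,\dots,2^I-1\}.\tag{16}$$
Here $a$ and $a'$ are the values of $|\varphi_I|$ in the last direct block and its mirror block. They are independent under the Bernoulli law. For small $\eta$ and $\delta$, the corresponding eigenvalues in (10) are isolated from all others, as in B.2.

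The directions $\zeta$ and $\bar\zeta$ are perpendicular, and $a,a'\le b/2$. So every one of these eigenvalues has
$$d_1=\delta\eta\min(a,a').$$

Fix an accuracy $\epsilon>0$, and choose $K_0$ accordingly. The periodic extension of (16) has four points per square of side $\eta b$. We can therefore choose $n$ large and then $I$ large, uniformly in $a$ and $a'$, so that
$$s_n=\frac2b\,(1+O(\epsilon))\min(a,a')$$
outside a fraction $\epsilon/(b\sqrt n)$ of each such class.

Next choose $K$ so that the probability of any bad block is below $\epsilon/(b\sqrt n)$. Then choose $\eta$, $N$ and $\delta$, in this order. By (15), all exceptional eigenvalues together contribute $O(\epsilon/b)$ to $\langle s_n\rangle$.

Consequently, the laws of $s_n/\langle s_n\rangle$ and of $d_1/(\delta\eta)$ are as close to $\nu$ as we wish, for all large $N$. A diagonal choice completes the proof, with $\ell_N=\delta\eta$. ∎
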